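\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\intd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\phiL}{\hat{\phi}_{\mathrm{L}}}
\newcommand{\rL}{\hat{r}_{\mathrm{L}}}
\newcommand{\phiML}{\hat{\phi}_{\mathrm{ML}}}

\begin{document}

\title{Linear state estimation in one-dimensional random media:\\ an elementary proof of the error law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A steady flow through a strongly disordered medium carries an imprint of the disorder, which can be read from a snapshot of dilute marker particles. In Pulkkinen's one-dimensional model, the markers form a Cox process whose density is an affine function of a normalized $\alpha$-stable subordinator, $0<\alpha<1$. The main result on this model gives the best linear estimator and states that its mean square error for the relative resistance of a fixed interior interval decays as the inverse square root of the marker density, with an explicit constant. The original argument goes through an integral equation and the asymptotics of its Bessel function solution. In this letter, the error law is proved without finding the estimator. One integration by parts turns the error into the energy of a function with a unit jump at each end of the interval, and the inequality $2uv\leq u^2+v^2$ gives the cost of a jump. This yields two-sided bounds at every density, hence a rate of convergence, and shows that an endpoint lying at a reservoir contributes no term. The explicit kernel is then read off from the same energy. A short verification of the monotone maximum likelihood estimator is also included.
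\end{abstract}

\section{Introduction}

The density of a fluid driven through a random medium drops most where the medium resists most. When the local resistances are heavy-tailed, these drops survive on the macroscopic scale, and the stationary profile is a random function with long-range correlations \cite{Pulkkinen:2007}. Pulkkinen \cite{Pulkkinen:2009} proposed to recover this function, and with it the resistances, from the positions of a few marker particles. His main result consists of a closed form for the optimal linear estimator and the exact asymptotics of its error at high marker density (equations (14)--(16) of \cite{Pulkkinen:2009}).

That result is reached in three stages. Grandell's theory of linear estimation for Cox processes \cite{Grandell:1971} gives an integral equation for the optimal kernel. The equation is converted into differential equations and solved by modified Bessel functions. Finally the error is evaluated from large-argument expansions of these functions, a step which is indicated in \cite{Pulkkinen:2009} but not written out. We know of no other proof. The usual treatments of related problems also start from an equation for the optimal estimator. For an Ornstein--Uhlenbeck signal in white noise of constant strength, the analogous square root law follows from a Riccati equation, and fractional versions follow from spectral asymptotics; see section 3 of \cite{Chigansky:2018}. A Riccati equation has recently been used to obtain the bandwidth of a causal point process filter \cite{Qin:2026}. In spline smoothing, the equivalent kernel is analyzed by approximating a Green's function, for instance by the WKB method \cite{Silverman:1984,Nychka:1995,Abramovich:1999}.

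The purpose of this letter is to show that the error law needs none of the three stages. We describe an estimator by the \emph{primitive} of its kernel. The error of every unbiased linear estimator is then a local energy, although the correlations are long-ranged. A pointwise inequality bounds this energy from below, and a single trial function matches the bound. The two endpoints of the interval are handled in separate windows, so that no correlation between their errors has to be estimated.

The ingredients have a history. Writing an estimation error as a deterministic quadratic cost is the duality between estimation and control of Kalman and Bucy \cite{Kalman:1961}, and is related to the correspondence between Bayesian estimates and splines \cite{Kimeldorf:1970}. Bounding an energy by a total derivative is the standard proof of the trace inequality, familiar also from interface energies \cite{Modica:1977}. What is contributed here is their combination into a short proof for media estimation, together with the resulting bounds at finite density.

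In the next section we define the model, compute the two moments that are needed, and treat the linear and the maximum likelihood estimator in turn. No result of \cite{Pulkkinen:2007,Pulkkinen:2009,Grandell:1971} is assumed. We close with some remarks on the scope of the argument.

\section{Media estimation}

We work with the macroscopic model of \cite{Pulkkinen:2009}. The medium occupies $[0,1]$, which is the range of all integrals unless another is shown. Fix a disorder exponent $0<\alpha<1$ and reservoir densities $0\leq\phi_-<\phi_+$, and abbreviate
\[
\beta=1-\alpha,\qquad D=\phi_+-\phi_- .
\]
The cumulative resistance $R$ is a non-decreasing $\alpha$-stable L\'evy process. Its scale will cancel, so we may take its Laplace functional to be
\begin{equation}\label{laplace}
E\,\e^{-\int q\intd R}=\e^{-\int q^\alpha\intd y}
\end{equation}
for bounded Borel functions $q\geq0$. In terms of the random probability measure $\mathrm{d}\mu=\mathrm{d}R/R(1)$, the density profile and the \emph{relative resistance} of an interval are
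\begin{equation}
\phi(x)=\phi_-+D\,\mu\big((0,x]\big),\qquad
r(a,b)=\frac{\phi(b)-\phi(a)}{D}=\mu\big((a,b]\big).
\end{equation}
One observes the counting measure $N$ of the markers. Conditionally on $\phi$, it is a Poisson process with intensity $\phi(y)\intd y$.

The only property of the disorder that we shall use is that, for a bounded Borel function $f$ with average $\bar f=\int f\intd y$,
\begin{equation}\label{moments}
E\int f\intd\mu=\bar f,\qquad
\operatorname{Var}\int f\intd\mu=\beta\int(f-\bar f)^2\intd y .
\end{equation}
This is known \cite{Pulkkinen:2007,James:2006}, and we recall the usual Laplace transform argument. Subtracting a constant, assume $\bar f=0$, and put $X=\int f\intd R$. For $t>0$, take $q=t+sf$ in \eqref{laplace} and differentiate once and twice at $s=0$:
\[
E\,X\e^{-tR(1)}=0,\qquad
E\,X^2\e^{-tR(1)}=\alpha\beta\,t^{\alpha-2}\e^{-t^\alpha}\int f^2\intd y .
\]
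Integration over $t>0$, against $\mathrm{d}t$ and $t\intd t$ respectively, gives $E[X/R(1)]=0$ and $E[X^2/R(1)^2]=\beta\int f^2\intd y$, as claimed. The bound $|X|\leq R(1)\sup|f|$ justifies all interchanges. Applied to step functions, \eqref{moments} gives the mean and the covariance of $\phi$,
\begin{equation}\label{cov}
\rho(x)=\phi_-+Dx,\qquad C(x,y)=\beta D^2\,(x\wedge y)(1-x\vee y),
\end{equation}
where $x\wedge y=\min(x,y)$ and $x\vee y=\max(x,y)$.

\subsection{Linear estimation}

A linear estimator is a random variable $c+\int k\intd N$ with a constant $c$ and a bounded deterministic kernel $k$, or a mean square limit of such variables.\footnote{This covers every square integrable estimator with an unbounded kernel. The event of exactly one marker gives $E(\int k\intd N)^2\geq\e^{-\phi_+}\int\rho k^2\intd y$, so the last integral is finite. The truncations of $k$ then give mean square approximations, because the Poisson variance formula and the Cauchy--Schwarz inequality give $E(\int k\intd N)^2\leq(1+\phi_+)\int\rho k^2\intd y$ for any kernel.} The optimal one, $\phiL(x)$, is the orthogonal projection of $\phi(x)$ on this subspace of $L_2(P)$. It is unbiased, $E\,\phiL(x)=\rho(x)$, because the subspace contains the constants. Since projection is linear, $\rL(a,b)=[\phiL(b)-\phiL(a)]/D$ is the optimal linear estimator of $r(a,b)$. We denote its error by
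\[
\varepsilon(a,b)=E\big[(\rL(a,b)-r(a,b))^2\big].
\]

The result of \cite{Pulkkinen:2009} has two parts. The first is the \emph{explicit form} of the estimator: for $0<x<1$,
\begin{gather}
\phiL(x)=\rho(x)+\int K(x,y)\,[\mathrm{d}N(y)-\rho(y)\intd y],\label{estimator}\\
K(x,y)=\frac{h(x,y)\,C(x,x)}{h(x,x)\rho(x)+\int h(x,s)C(s,x)\intd s},\qquad
h(x,y)=g_-(x\wedge y)\,g_+(x\vee y).\label{kernel}
\end{gather}
Here, with the modified Bessel functions $I_1$ and $K_1$,
\begin{equation}\label{bessel}
g_\pm=\frac{2}{\sqrt\rho}\,\big[I_1(z)-c_\pm K_1(z)\big],\qquad
z=2\sqrt{\beta\rho},\qquad
c_\pm=\frac{I_1(2\sqrt{\beta\phi_\pm})}{K_1(2\sqrt{\beta\phi_\pm})},
\end{equation}
and $c_-=0$ if $\phi_-=0$. The second part is the \emph{error law}: if $\phi_\pm=\sigma_\pm\gamma$ with fixed $0\leq\sigma_-<\sigma_+$, and $\sigma(x)=\sigma_-(1-x)+\sigma_+x$, then for fixed $0<a<b<1$,
\begin{equation}\label{law}
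\lim_{\gamma\to\infty}\sqrt\gamma\;\varepsilon(a,b)
=\frac{\sqrt{1-\alpha}\,\big(\sqrt{\sigma(a)}+\sqrt{\sigma(b)}\,\big)}{2(\sigma_+-\sigma_-)} .
\end{equation}
The range of $a$ and $b$ is left implicit in \cite{Pulkkinen:2009}. Some restriction is necessary, since $r(0,1)=1$ is known without error. We prove the error law first, and allow any $0\leq a<b\leq1$ so as to obtain the boundary cases too.

We begin by writing \emph{the error as an energy}. Call $f$ admissible if $f=1_{(a,b]}+F$ with $F$ Lipschitz on $[0,1]$, and write $f'$ for $F'$, so that the jumps are not differentiated. Every bounded kernel has a Lipschitz primitive. The unbiased estimators of $r(a,b)$ with bounded kernels are therefore exactly the variables
\[
T_f=b-a+\frac1D\int f'\,[\mathrm{d}N-\rho\intd y].
\]
The function $\phi-\rho$ vanishes at $0$ and $1$, so integration by parts gives $\int F'(\phi-\rho)\intd y=-D\int F\,[\mathrm{d}\mu-\mathrm{d}y]$. Hence
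\[
T_f-r(a,b)=\frac1D\int f'\,[\mathrm{d}N-\phi\intd y]-\int f\,[\mathrm{d}\mu-\mathrm{d}y].
\]
Given the medium, the second term is a constant, while the first has mean zero and variance $D^{-2}\int\phi f'^2\intd y$. By \eqref{moments}, the mean square error of $T_f$ is thus $\beta J(f-\bar f)$, where
\begin{equation}\label{energy}
J(f)=\int\big(f^2+\ell^2f'^2\big)\intd y,\qquad \ell(y)=\sqrt{\frac{\rho(y)}{\beta D^2}} .
\end{equation}
The function $f-\bar f$ is again admissible, and $J(f-\bar f)\leq J(f)$. As a bias can only increase the error,
\begin{equation}\label{variational}
\varepsilon(a,b)=\beta\inf_{f\ \mathrm{admissible}}J(f).
\end{equation}

It remains to find \emph{the cost of a jump}. An admissible function jumps by one unit at each point of $S=\{a,b\}\cap(0,1)$, upwards at $a$ and downwards at $b$, and it obeys no boundary conditions. Choose $d>0$ such that the windows $W_x=(x-d,x+d)$, $x\in S$, are disjoint and contained in $(0,1)$. Consider one window, and put $\lambda=\ell(x)$.

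For a lower bound, let $w(y)=\lambda(1-|y-x|/d)$ be the tent of height $\lambda$ over $W_x$. Since $\ell$ is concave and non-negative, $w\leq\ell$. Therefore, for any admissible $f$,
\[
|(wf^2)'|\leq2\ell\,|ff'|+\frac\lambda d f^2\leq\Big(1+\frac\lambda d\Big)\big(f^2+\ell^2f'^2\big)
\]
almost everywhere in $W_x$. Integrate over each half of the window. Because $w$ vanishes at the outer ends and $|f(x+)-f(x-)|=1$,
\begin{equation}\label{lower}
\Big(1+\frac\lambda d\Big)\int_{W_x}\big(f^2+\ell^2f'^2\big)\intd y
\geq\lambda\big[f(x-)^2+f(x+)^2\big]\geq\frac\lambda2 .
\end{equation}

For an upper bound, let $f$ vanish outside the windows, and inside them set
\begin{equation}\label{trial}
f(x\pm t)=\pm v(t),\qquad v(t)=\frac{\sinh((d-t)/\lambda)}{2\sinh(d/\lambda)},\qquad 0<t<d,
\end{equation}
with the opposite sign when $x=b$. This function is admissible, up to its values at $a$ and $b$, which do not affect $J$. As $\ell^2$ is affine and $f'^2$ is symmetric about $x$, we may replace $\ell^2$ by $\lambda^2$ in the integral over $W_x$. Moreover $v^2+\lambda^2v'^2=\lambda^2(vv')'$, so
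\begin{equation}\label{upper}
\int_{W_x}\big(f^2+\ell^2f'^2\big)\intd y=-2\lambda^2v(0)v'(0)
=\frac\lambda2\coth\frac d\lambda\leq\frac\lambda2\Big(1+\frac\lambda d\Big),
\end{equation}
where we used $\coth s-1=2/(\e^{2s}-1)\leq1/s$.

Summing \eqref{lower} and \eqref{upper} over the windows, we obtain from \eqref{variational}, at every marker density,
\begin{equation}\label{bounds}
\frac\beta2\sum_{x\in S}\frac{\ell(x)}{1+\ell(x)/d}
\;\leq\;\varepsilon(a,b)\;\leq\;
\frac\beta2\sum_{x\in S}\ell(x)\Big(1+\frac{\ell(x)}d\Big).
\end{equation}
Both sides are within $\frac{\beta}{2d}\sum_{x\in S}\ell(x)^2\leq\phi_+/(dD^2)$ of $\frac\beta2\sum_{x\in S}\ell(x)$. For $\phi_\pm=\sigma_\pm\gamma$, this reads
\begin{equation}\label{rate}
\bigg|\sqrt\gamma\;\varepsilon(a,b)-\frac{\sqrt{1-\alpha}}{2(\sigma_+-\sigma_-)}\sum_{x\in S}\sqrt{\sigma(x)}\bigg|
\leq\frac{\sigma_+}{d\,(\sigma_+-\sigma_-)^2\sqrt\gamma}.
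\end{equation}
Since $d$ does not depend on $\gamma$, the error law \eqref{law} is proved. If $a=0$ or $b=1$, the term of that endpoint is to be omitted.

We now recover the explicit form by exhibiting \emph{the minimizer} of $J$ for the interval $(0,x]$, $0<x<1$. Bessel functions enter only here, because they occur in the statement. Put $u_\pm=\rho g_\pm$, a non-zero linear combination of $zI_1(z)$ and $zK_1(z)$. We have $z=2\beta D\ell$ and $\mathrm{d}z/\mathrm{d}y=1/\ell$. The differentiation rules $(zI_1)'=zI_0$, $I_0'=I_1$, $(zK_1)'=-zK_0$, $K_0'=-K_1$ \cite[section 9.6]{Abramowitz} and the choice of $c_\pm$ then give
\[
\ell^2u_\pm''=u_\pm,\qquad u_-(0)=u_+(1)=0 .
\]
The functions $g_-$ and $u_-$ are smooth on $[0,1]$ even when $\phi_-=0$, for $g_-$ is then a power series in $\rho$. The Wronskian $\omega=u_-'u_+-u_-u_+'$ is constant. It is not zero, since otherwise $u_-$ would vanish at both ends, although $\int(u_-u_-')'\intd y=\int(u_-'^2+u_-^2/\ell^2)\intd y>0$.

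Let $p(y)=u_-(x\wedge y)\,u_+(x\vee y)/\omega$ and $f=p'$. Then $f$ jumps by $-1$ at $x$, and $k:=f'=p/\ell^2$ is a constant multiple of the bounded function $h(x,\cdot)$. Thus $f$ is admissible for $(0,x]$, up to its values at $0$ and $x$. For every Lipschitz function $\eta$,
\[
J(f+\eta)-J(f)-J(\eta)=2\int(p'\eta+p\eta')\intd y=0,
\]
because $p(0)=p(1)=0$. So $f$ minimizes $J$, and $T_f=\rL(0,x)$ by \eqref{variational} and the uniqueness of the projection. As $\phiL(x)=\phi_-+D\,\rL(0,x)$, this is \eqref{estimator} with $K(x,\cdot)=k$. To identify the constant multiple, integrate by parts on each side of $x$ and use \eqref{cov}:
\[
\int k(s)C(s,x)\intd s=C(x,x)-\beta D^2p(x)=C(x,x)-\rho(x)k(x).
\]
Substituting $k=\mathrm{const}\cdot h(x,\cdot)$ gives \eqref{kernel}, whose denominator cannot vanish because $C(x,x)>0$. This completes the proof of both parts.

\subsection{Maximum likelihood estimator}

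The second estimator of \cite{Pulkkinen:2009} makes no use of the law of the medium. Given markers at $0<x_1<\dots<x_n<1$, it maximizes
\[
L(\varphi)=\e^{-\int\varphi\intd y}\prod_{i=1}^n\varphi(x_i)
\]
over non-decreasing functions $\varphi:[0,1]\to[\phi_-,\phi_+]$. With $x_{n+1}=1$, the solution $\phiML$ equals $\phi_-$ on $[0,x_1)$, equals $\phi_+$ at $1$, and for $1\leq i\leq n$ is given on $[x_i,x_{i+1})$ by
\begin{equation}\label{ML}
\phiML=(\phi_-\vee\psi_i)\wedge\phi_+,\qquad
\psi_i=\max_{1\leq j\leq i}\ \min_{i<m\leq n+1}\frac{m-j}{x_m-x_j}.
\end{equation}
Without the reservoir bounds, the formula goes back to \cite{Brunk:1955,Boswell:1966}. In \cite{Pulkkinen:2009} it is obtained by repeatedly merging adjacent plateaus. For completeness we verify it one level at a time, so that the bounds need no separate treatment. This method is not new: it combines the level set approach to isotonic regression (see \cite{Jordan:2019}) with Groeneboom's switch relation \cite{Groeneboom:1985}.

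Let $A_t=\{y:\varphi(y)<t\}$, and let $|A_t|$ be its length. Writing $\varphi$ and $\log\varphi$ as integrals over levels gives
\begin{equation}\label{levels}
\log L(\varphi)=n\log\phi_+-\phi_+-\int_{\phi_-}^{\phi_+}\big[N(A_t)-t|A_t|\big]\frac{\mathrm{d}t}{t},
\end{equation}
where the value $-\infty$ is allowed. The set $A_t$ is an initial segment of $[0,1]$. If it contains $j-1$ markers, the bracket is at least $j-1-tx_j$, with equality for $A_t=[0,x_j)$. Let $j(t)$ be the smallest minimizer of $j-tx_j$ in $\{1,\dots,n+1\}$. Then $j(t)\leq i$ exactly when some $j\leq i$ satisfies $j-tx_j\leq m-tx_m$ for all $m>i$, that is, when $t\leq\psi_i$. It follows that $\psi_i$ is non-decreasing in $i$, and that $\{\phiML<t\}=[0,x_{j(t)})$ for $\phi_-<t<\phi_+$. Thus $\phiML$ is non-decreasing and minimizes the bracket in \eqref{levels} at all levels at once, so it maximizes $L$.

\section{Discussion}

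The proof accounts for each factor in the error law. The two terms of the energy \eqref{energy} represent the unresolved structure of the medium and the counting noise of the markers. They balance at the length $\ell$, which is of order $\gamma^{-1/2}$. To leading order, relaxing from a height $u$ to zero costs $\ell u^2$. A unit jump is best split evenly between its two sides, so each interior endpoint $x$ adds $(1-\alpha)\ell(x)/2$ to the error.

The trial function \eqref{trial} also defines an estimator $T_f$ with an elementary kernel, which uses only the markers within distance $d$ of the interior endpoints. Its error is at most $\beta J(f)$, and so obeys the bounds \eqref{bounds} and \eqref{rate} as well. For a fixed interval at high density, the markers outside these windows therefore do not improve linear estimation to leading order, in spite of the long-range correlations.

We have taken the macroscopic Cox model as given, and our error bounds concern linear estimators only. Those see the medium through the two moments \eqref{moments} and nothing else. Nonlinear estimators such as \eqref{ML} can respond to the jumps of the profile, and the present argument does not determine their errors.

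\end{document}
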